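# Optimal Accelerated Coordinate Descent with Unknown Smoothness Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider minimizing a convex function whose gradient is $L_i$-Lipschitz in the $i$th of $n$ coordinate blocks. Starting within distance $D$ of a minimizer, the methods of Allen-Zhu et al. (2016) and Nesterov and Stich (2017) reach accuracy $\varepsilon$ in $O(Q)$ steps, where $Q=D\sum_i\sqrt{L_i/\varepsilon}$. They draw block $i$ with probability proportional to $\sqrt{L_i}$, so they need every $L_i$ in advance. We show that this knowledge is unnecessary when an oracle call returns either a block gradient or a function value. Our *Neyman Allocation (NA)-Accelerated Coordinate Descent (ACD)* method estimates the sampling ratio as it runs and needs $O(n+Q)$ calls, with no logarithmic factor. For scalar coordinates, it uses function values only. For high-dimensional blocks, we prove a matching lower bound whenever $Q\ge16n$, which holds even if the constants are known. The method locates underestimated blocks by perturbing many blocks at once. Such perturbations are necessary: methods that explore one block at a time can need $\Omega(n^{3/2})$ calls where ours needs $O(n)$.

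## 1 Introduction

The subject of this study is *accelerated coordinate descent* when the smoothness of the coordinates is unknown. A coordinate method repeatedly chooses a block of variables and updates it. Its speed depends on how it divides its effort among the blocks.

Formally, split the coordinates of $\mathbb R^d$ into $n$ blocks. Let $f:\mathbb R^d\to\mathbb R$ be convex and differentiable, with a minimizer $x^*$ and minimum $f^*$. Let $\nabla_if$ be the part of the gradient supported on block $i$. We assume that there are *unknown* constants $L_1,\dots,L_n>0$ such that
$$\|\nabla_if(x+h)-\nabla_if(x)\|\le L_i\|h\|\qquad\text{for all }x\text{ and all }h\text{ supported on block }i.\tag{1}$$
One *call* returns either $f(x)$ or $\nabla_if(x)$, for $x$ and $i$ of our choice. We are given a point $x_0$, a bound $D\ge\|x_0-x^*\|$, and an accuracy $\varepsilon>0$. We seek an *$\varepsilon$-solution*, that is, a point $\hat x$ with $f(\hat x)-f^*\le\varepsilon$. Define
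$$\sigma_i:=D\sqrt{L_i/\varepsilon},\qquad Q:=\sum_{i=1}^n\sigma_i .$$

**Background.** When the constants are known, $O(Q)$ steps suffice (Allen-Zhu et al., 2016; Nesterov and Stich, 2017). This improves on the bound $O\big((n\sum_i\sigma_i^2)^{1/2}\big)$ of Lee and Sidford (2013) by a factor of up to $\sqrt n$. Later work on non-uniform acceleration also takes the constants as input (Hanzely and Richtárik, 2019; Lobanov, 2026).

When the constants are unknown, backtracking finds a step size for the chosen block (Nesterov, 2012), and the resulting method can be accelerated (Ivanova et al., 2021). These methods sample uniformly and do not attain $Q$. The obstacle is that $L_i$ is a supremum over all points. A block can look flat for a long time and then become the only block along which progress is possible. By then, a rule that has learned from the past rarely draws it. To our knowledge, it has remained open whether the rate $Q$ is attainable without the constants.

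**Our approach and contribution.** We start from an idea that Kato (2023) applies to best arm identification with unknown variances. There, arms are drawn in the ratio of their estimated standard deviations, which is an estimated *Neyman allocation*. Inverse probability weighting makes the estimation errors a martingale, however inaccurate the ratio is. The cost of learning the ratio is then of lower order when the gap is small. In our problem, $\sigma_i$ plays the role of a standard deviation and $\varepsilon$ that of the gap.

A variance shows itself in every sample, whereas curvature can stay hidden. We therefore add two devices. First, six function values measure the second moment of the weighted gradient estimator *before* it is used, and the step is shortened if that moment is large. Second, a randomized search finds the blocks responsible, using a constant expected number of function values. Our results are as follows.

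1. NA-ACD finds an $\varepsilon$-solution in $O(n+Q)$ expected calls without any information on the $L_i$. For $\mu$-strongly convex functions, it needs $O\big((n+\sum_i\sqrt{L_i/\mu})\log(1/\varepsilon)\big)$ calls.
2. For scalar coordinates, the same bounds hold with function values alone.
3. For high-dimensional blocks and $Q\ge16n$, $\Omega(Q)$ calls are necessary even with known constants.
4. Methods that explore one block per call cannot attain our bound, whatever their sampling rule.

**Organization.** Section 2 states the lower bound, and Section 3 defines NA-ACD. Section 4 gives its guarantee, which Section 5 proves. Section 6 discusses why simultaneous perturbations are needed and what the oracle model covers. Section 7 reviews related work. The Appendix proves the lower bounds.

**Notation.** Norms are Euclidean. Each occurrence of $\xi_i$ denotes a fresh, independent standard Gaussian vector supported on block $i$. We write $(s)_+=\max\{s,0\}$.

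## 2 Lower Bound on the Number of Calls

We first identify the benchmark. Take $x_0=0$, and call a randomized method *$R$-bounded* if its queries and its output have norm at most $R$.

**Proposition 2.1.** *Fix $L_1,\dots,L_n,D,\varepsilon$ with $Q\ge16n$, and fix $R<\infty$. Suppose the blocks have sufficiently large dimension. For every $R$-bounded method that makes fewer than $Q/32$ calls, there is a convex $f$ satisfying (1), with $\|x^*\|\le D$, on which the method returns an $\varepsilon$-solution with probability at most $1/10$.*

The method in this statement may know all the constants. Hannah et al. (2019) prove a corresponding bound for strongly convex functions under a span restriction on the iterates. NA-ACD leaves that span, so we need the version above. Some condition on the dimension is unavoidable, since in a fixed dimension cutting-plane methods depend only logarithmically on $1/\varepsilon$.

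## 3 The NA-ACD Method

The method consists of a sampling rule and an update rule. Besides $x_0$, $D$ and $\varepsilon$, it takes an integer $T\ge n$, which is a guess for $n+Q$. Section 4 removes this guess by doubling.

We replace $f$ by $x\mapsto f(x_0+Dx)/\varepsilon$. Thus, in this section and in Section 5, we have $x_0=0$, $D=\varepsilon=1$ and $L_i=\sigma_i^2$. Set
$$\theta:=\frac1{128T},\qquad\eta:=\theta^2 .$$
The *probe* of $f$ at $x$ along $v$ is the finite difference
$$\frac{f(x+\alpha v)-f(x)}{\alpha},\qquad\text{where }\alpha:=\frac{\eta}{T^2(1+\|v\|^2)} .$$
It costs one call once $f(x)$ is known. We write $\tilde g_i$ for the block gradient used at $x$. It is either $\nabla_if(x)$ or, for a scalar coordinate, the unit vector $e_i$ times the probe along $e_i$.

### 3.1 Target Allocation Ratio

The ratio $p_i^*=\sigma_i/Q$ minimizes $\sum_i\sigma_i^2/p_i$ over probability vectors, so it is a Neyman allocation. We keep estimates $\omega_i$ of $\sigma_i$, all initially equal to $1$. At the start of each round we set
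$$W:=\sum_i\omega_i,\qquad p_i:=\omega_i/W.\tag{2}$$
These values stay fixed during the round, even if an estimate changes.

We also keep points $y,z$ and a weight $A$, all initially zero. The round works at the point
$$x:=\frac{Ay+az}{A+a},\qquad\text{where }a>0\text{ solves }32T^2a^2=A+a.\tag{3}$$

### 3.2 Sampling Rule with Estimated Neyman Allocation

**Search.** Draw an integer $\ell'\ge0$ with $\mathbb P(\ell'\ge k)=2^{-k}$. Put $\ell:=\min\{\ell',\lceil\log_8(2T)\rceil\}$ and $K:=8^\ell$. Draw a list of $K$ independent indices from $p$. While the list has more than one entry, repeat the following.

1. Split the list into two equal halves.
2. For each half $H$, compute two probes at $x$ along independent copies of $a\sum_{i\in H}\xi_i/p_i$. Repeated indices count as separate entries.
3. Keep the half whose pair of probes has the larger norm, breaking ties arbitrarily.

Let $J$ be the surviving index.

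**Estimation.** Double $\omega_J$ as many times as needed, possibly zero, until
$$f\Big(x-\frac{\tilde g_J}{\omega_J^2}\Big)\le f(x)-\frac{\|\tilde g_J\|^2-4\eta^2}{4\omega_J^2}.\tag{4}$$
Let $x'$ be whichever of $x$ and $x-\tilde g_J/\omega_J^2$ has the smaller value of $f$. Record the weighted decrease, plus a tolerance:
$$P:=(A+a)\big(f(x)-f(x')\big)+\theta\ \ge\ \theta.\tag{5}$$

### 3.3 Update Rule with the Inverse Probability Weighting Estimator

Compute probes $b_1,\dots,b_6$ at $x$ along independent copies of $a\sum_{i=1}^n\xi_i/\sqrt{p_i}$. Define the *step fraction*
$$\gamma:=\frac{P}{P+16\sum_{k=1}^6b_k^2}\in(0,1].\tag{6}$$
Only now draw a fresh index $I$ from $p$, and update
$$A^+:=A+\gamma a,\qquad y^+:=\frac{(1-\gamma)Ay+\gamma(A+a)x'}{A^+},\qquad z^+:=z-\gamma a\,\frac{\tilde g_I}{p_I}.\tag{7}$$
Since $p$ and $\gamma$ are fixed before $I$ is drawn, the sampling errors in $z$ are martingale differences for any values of the estimates.

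> **Algorithm 1: NA-ACD**
>
> **Parameter:** an integer $T\ge n$.
>
> **Initialization:** $A=0$, $y=z=0$, and $\omega_i=1$ for all $i$.
>
> **While** $A<16$:
> 1. Compute $p$, $a$ and $x$ by (2) and (3).
> 2. Select $J$ by the search in Section 3.2.
> 3. Update $\omega_J$ and compute $x'$ and $P$ by (4) and (5).
> 4. Compute $\gamma$ by (6), draw $I$, and update $(A,y,z)$ by (7).
>
> **Return** $\hat x=y$.

## 4 Oracle Complexity and Optimality

We state the guarantee in the original units. The theorem allows $D$ to be incorrect, which is useful for restarts.

**Theorem 4.1 (Upper bound for NA-ACD).** *Let $D,\varepsilon>0$ be arbitrary, let $T\ge n+Q$, and put $\Lambda:=1+\|x_0-x^*\|^2/D^2$. There is a universal constant $C_0$ such that NA-ACD satisfies*
$$\mathbb E[f(\hat x)-f^*]\le\frac{\Lambda\varepsilon}{16},\qquad\mathbb E[\text{number of calls}]\le C_0\Lambda T .$$
*If all blocks are scalar, this holds with function values only.*

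**Corollary 4.2.** *The following hold without any information on $L_1,\dots,L_n$.*

*(i) Given $D\ge\|x_0-x^*\|$, an $\varepsilon$-solution is reached after $O(n+Q)$ expected calls.*

*(ii) Suppose $f$ is $\mu$-strongly convex. Given $\mu$ and $\Delta\ge f(x_0)-f^*$, an $\varepsilon$-solution with $\varepsilon\le\Delta$ is reached after*
$$O\Big(\Big(n+\sum_i\sqrt{L_i/\mu}\Big)\log\frac{2\Delta}{\varepsilon}\Big)$$
*expected calls.*

*Proof.* (i) Run NA-ACD independently with $T=n,2n,4n,\dots$. Abandon a run after $16C_0T$ calls, and keep the output with the smallest value of $f$ so far. Let $T_0\le2(n+Q)$ be the first guess that is at least $n+Q$. Since $\Lambda\le2$, Markov's inequality shows that each run with $T\ge T_0$ fails with probability at most $1/8+1/8$. The expected cost up to the first success is $O\big(T_0\sum_{k\ge0}2^k4^{-k}\big)=O(T_0)$.

(ii) For a given $T$, perform $m=\lceil\log_2(8\Delta/\varepsilon)\rceil$ consecutive runs, each starting at the previous output. Run $k=0,\dots,m-1$ uses $\varepsilon_k=2^{-k}\Delta$ and $D_k^2=2\varepsilon_k/\mu$, so every run has $Q=\sum_i\sqrt{2L_i/\mu}$.

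Suppose $T\ge n+Q$ and the expected error before run $k$ is at most $\varepsilon_k$. Strong convexity gives $\mathbb E\Lambda\le2$, so the expected error afterwards is at most $\varepsilon_k/8\le\varepsilon_{k+1}$. By induction, the final expected error is at most $\varepsilon/8$ and the expected total cost is at most $2C_0Tm$. Abandon the sequence after $16C_0Tm$ calls, and double $T$ as in (i). ∎

Within a given number of calls, NA-ACD is $R$-bounded for an $R$ that does not depend on the dimension. Indeed, in normalized units a probe moves by at most $\eta$, every other step is a bounded multiple of a block gradient, and $\|\nabla f(x)\|\le Q^2\|x-x^*\|$. Proposition 2.1 therefore applies to it. For high-dimensional blocks and $Q\ge16n$, the complexity is $\Theta(Q)$ whether or not the constants are known.

## 5 Proof of Theorem 4.1

We use the normalized units of Section 3 and assume $T\ge n+Q$. Let $\tau$ be the number of rounds. Within a round, write $g_i:=\nabla_if(x)$ and
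$$\rho_i:=\frac{a^2\|g_i\|^2}{p_i^2},\qquad V:=\sum_ip_i\rho_i .$$
Thus $V$ is the second moment of $ag_I/p_I$. Let $\lambda\in\{1,2,4,\dots\}$ be the factor by which $\omega_J$ grows in the round, and let $\Delta W\ge\lambda-1$ be the resulting increase in $\sum_i\omega_i$.

The proof studies the quantity $\gamma P/\theta+\Delta W$. Steps 1 and 2 show that its sum over all rounds has expectation $O(\Lambda T)$. Steps 3 and 4 show that its conditional expectation in each round is at least a constant. We begin with four deterministic facts.

**Lemma 5.1.** *The following hold throughout the run.*

*(a) A probe along $v$ differs from $\langle\nabla f(x),v\rangle$ by at most $\eta$. In particular, $\|\tilde g_i-g_i\|\le\eta$.*

*(b) $\sum_i\omega_i\le2T$.*

*(c) $a\le1/T$, $A+a\le17$, and the step fractions sum to at most $47T$.*

*(d) $P\ge\rho_J/\lambda^2$.*

*Proof.* (a) Decompose a vector $h$ into its blocks $h_i$, and let $w_i=L_i/\sum_jL_j$. Convexity and (1) give
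$$f(x+h)\le\sum_iw_if(x+h_i/w_i)\le f(x)+\langle\nabla f(x),h\rangle+\tfrac12\Big(\sum_iL_i\Big)\|h\|^2 .$$
Since $\sum_iL_i\le Q^2\le T^2$, the error of a probe lies between $0$ and $\alpha T^2\|v\|^2/2\le\eta$.

(b) Suppose $\omega_J\ge\sigma_J$. By (1),
$$f\Big(x-\frac{\tilde g_J}{\omega_J^2}\Big)\le f(x)-\frac{2\langle g_J,\tilde g_J\rangle-\|\tilde g_J\|^2}{2\omega_J^2}\le f(x)-\frac{\|g_J\|^2-\eta^2}{2\omega_J^2}.$$
This implies (4), because $\|g_J\|^2\ge\|\tilde g_J\|^2/2-\eta^2$. Hence $\omega_i\le\max\{1,2\sigma_i\}$ at all times, and $\sum_i\omega_i\le n+2Q\le2T$.

(c) If $a\ge1/T$, then $32T^2a^2\ge32Ta\ge31+a$, which contradicts (3) and $A<16$. This gives the first two claims. Moreover,
$$\sqrt{A^+}-\sqrt A\ge\frac{\gamma a}{2\sqrt{A+a}}=\frac{\gamma}{2\sqrt{32}\,T}.$$
The step fractions therefore sum to at most $2\sqrt{32\cdot17}\,T\le47T$.

(d) The updated estimate is $\lambda p_JW\ge1$. By (4) and $\|\tilde g_J\|^2\ge\|g_J\|^2/2-\eta^2$,
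$$f(x)-f(x')\ge\frac{\|g_J\|^2}{8\lambda^2p_J^2W^2}-2\eta^2 .$$
By (b) and (c), $8W^2a^2\le A+a\le17$. Thus $P\ge\rho_J/\lambda^2-34\eta^2+\theta\ge\rho_J/\lambda^2$. ∎

### Step 1: Moments of the Step Fraction

**Lemma 5.2.** *Let $\mathbb E_b$ denote expectation over the six probes in (6), given everything that precedes them. Then*
$$\mathbb E_b[\gamma]\ge\frac{P}{2P+192V},\qquad V\,\mathbb E_b[\gamma^2]\le\frac P2\,\mathbb E_b[\gamma].$$

*Proof.* The six exact directional derivatives are independent $\mathcal N(0,V)$ variables. Their squares sum to $VZ$, where $Z\sim\chi^2_6$, so $\mathbb EZ=6$ and $\mathbb EZ^{-2}=1/8$. By Lemma 5.1(a),
$$VZ/2-6\eta^2\le\sum_kb_k^2\le2VZ+12\eta^2 .$$
Since $192\eta^2\le\theta\le P$, the denominator of (6) lies between $8VZ$ and $2P+32VZ$. Jensen's inequality gives the first claim.

If $V\le P/2$, the second claim follows from $\gamma^2\le\gamma$. If $V>P/2$, it follows from $\mathbb E_b[\gamma]\ge P/(196V)$ and $\mathbb E_b[\gamma^2]\le P^2/(512V^2)$. ∎

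### Step 2: A Martingale Bound for the Potential

Define $\Phi:=A(f(y)-f^*)+\frac12\|z-x^*\|^2$. Let $\Phi_t$ be its value after round $t$, and let $\gamma_t,P_t$ be the values of $\gamma,P$ in that round.

**Lemma 5.3.** *For every integer $m\ge1$,*
$$\mathbb E[\Phi_{\tau\wedge m}]\le\Lambda,\qquad\mathbb E\Big[\sum_{t\le\tau\wedge m}\gamma_tP_t/\theta\Big]\le512\Lambda T .$$

*Proof.* Convexity and $A(x-y)=a(z-x)$ give
$$(A+a)f(x)-Af(y)-af^*\le a\langle\nabla f(x),z-x^*\rangle .$$
Applying convexity to $y^+$ and using (5), we obtain
$$A^+(f(y^+)-f^*)\le A(f(y)-f^*)+\gamma a\langle\nabla f(x),z-x^*\rangle-\gamma(P-\theta).\tag{8}$$
Let $\mathbb E_I$ denote expectation over $I$ alone, and put $\tilde g=\sum_i\tilde g_i$. Since $\mathbb E_I[\tilde g_I/p_I]=\tilde g$,
$$\tfrac12\mathbb E_I\|z^+-x^*\|^2=\tfrac12\|z-x^*\|^2-\gamma a\langle\tilde g,z-x^*\rangle+\frac{\gamma^2a^2}2\sum_i\frac{\|\tilde g_i\|^2}{p_i}.\tag{9}$$

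We bound the errors caused by $\tilde g$ using Lemma 5.1. First, $a\|\tilde g-\nabla f(x)\|\le\eta\sqrt n/T\le\eta$ and $\|z-x^*\|\le\frac12+\Phi$. Second, $\sum_i1/p_i\le nW\le2T^2$, so the last term of (9) is at most $\gamma^2V+2\gamma\eta^2$. Adding (8) and (9), and using $\eta/2+2\eta^2\le\theta/4$, gives
$$\mathbb E_I[\Phi^+]\le(1+\gamma\eta)\Phi-\gamma(P-\theta)+\gamma^2V+\gamma\theta/4 .$$
Multiply by $e^{-\gamma\eta}\in[3/4,1]$. Because $P\ge\theta$,
$$\mathbb E_I[e^{-\gamma\eta}\Phi^+]\le\Phi-\tfrac34\gamma P+\gamma^2V+\gamma\theta .$$
Lemma 5.2 now yields
$$\mathbb E_b\mathbb E_I[e^{-\gamma\eta}\Phi^+]\le\Phi+\mathbb E_b[\gamma\theta-\gamma P/4].\tag{10}$$

Let $c_t:=\exp(-\eta\sum_{s\le t}\gamma_s)$, which lies in $[1/2,1]$ by Lemma 5.1(c). Multiply (10) for round $t$ by $c_{t-1}$, take expectations, and sum over $t\le\tau\wedge m$. All terms are bounded over finitely many rounds, so
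$$\tfrac12\mathbb E[\Phi_{\tau\wedge m}]+\tfrac18\mathbb E\Big[\sum_{t\le\tau\wedge m}\gamma_tP_t\Big]\le\tfrac12\|x^*\|^2+47T\theta\le\frac\Lambda2 .$$
Both terms on the left are nonnegative, and the claims follow. ∎

### Step 3: Selection Probabilities of the Search

When $V>0$, define $s_j:=\rho_j/V$ and $r_j:=\max\{1,s_j\}^{1/3}$. Note that $\sum_jp_js_j=1$.

**Lemma 5.4.** *Condition on the start of a round. If $V\ge\theta$ and $s_j\ge1/2$, then*
$$\mathbb P(J=j)\ge\frac{p_js_j}{8r_j}.$$

*Proof.* Fix the list and one entry equal to $j$. Consider a comparison in which this entry takes part. Let $m_1$ be the sum of $\rho_i$ over its half, and let $m_2$ be the sum over the other half. Then $m_1\ge\rho_j\ge\theta/2$.

With exact directional derivatives, the two pairs would have norms $\sqrt{m_1}U_1$ and $\sqrt{m_2}U_2$. Here $U_1,U_2$ are independent and $\mathbb P(U_k>u)=e^{-u^2/2}$. The probe errors change each norm by at most $\sqrt2\eta$. Put $q=\sqrt{m_2/m_1}$ and $\delta=4\eta/\sqrt\theta\le1$. The entry survives whenever $U_1>qU_2+\delta$. Since $(qU_2+\delta)^2\le(1+\delta)q^2U_2^2+2\delta$, this event has probability
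$$\mathbb E\,e^{-(qU_2+\delta)^2/2}\ge\frac{e^{-\delta}}{1+(1+\delta)q^2}\ge e^{-2\delta}\frac{m_1}{m_1+m_2}.$$

The comparisons use independent directions, and the ratios $m_1/(m_1+m_2)$ telescope. There are $\log_2K\le\log_2(16T)\le4T$ comparisons, and $e^{-8T\delta}=e^{-\sqrt\theta/4}\ge1/2$. Thus the entry wins with probability at least $\rho_j/(2\sum_{i\in\text{list}}\rho_i)$.

Each of the $K$ entries equals $j$ with probability $p_j$, and each other entry contributes $V$ to the sum in expectation. By Jensen's inequality,
$$\mathbb P(J=j\mid K)\ge\frac{Kp_j}{2}\cdot\frac{\rho_j}{\rho_j+KV}=\frac{p_js_j}{2}\cdot\frac{K}{s_j+K}.$$
This is at least $p_js_j/4$ when $K\ge s_j$. Finally, $s_j\le1/p_j\le2T$, so $k=\lceil\log_8\max\{1,s_j\}\rceil$ does not exceed the cap on $\ell$. Hence $\mathbb P(K\ge s_j)\ge2^{-k}\ge1/(2r_j)$. ∎

### Step 4: Expected Progress in Every Round

The search can miss a block with a large $s_j$, which costs the factor $r_j$ in Lemma 5.4. The next lemma shows that finding such a block repays this factor, through either a decrease in $f$ or an increase in $\omega_j$.

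**Lemma 5.5.** *Conditionally on the start of any round,*
$$\mathbb E[\gamma P/\theta+\Delta W]\ge\frac1{12352}.$$

*Proof.* If $V<\theta$, then $V<P$. Lemma 5.2 gives $\mathbb E_b[\gamma]\ge1/194$, and $P/\theta\ge1$ proves the claim.

Suppose $V\ge\theta$, and condition on $J=j$ with $s_j\ge1/2$. This determines $\lambda$ and $P$. There are two cases.

- If $\lambda>r_j$, then $\lambda\ge2$ and $\Delta W\ge\lambda-1\ge r_j/2$.
- If $\lambda\le r_j$, then Lemma 5.1(d) and $s_j\ge r_j^3/2$ give $P\ge s_jV/r_j^2\ge r_jV/2$. Hence $P/\theta\ge r_j/2$, and $\mathbb E_b[\gamma]\ge1/386$ by Lemma 5.2.

In both cases the conditional expectation of $\gamma P/\theta+\Delta W$ is at least $r_j/772$. Since this quantity is always nonnegative, Lemma 5.4 gives
$$\mathbb E[\gamma P/\theta+\Delta W]\ge\frac1{8\cdot772}\sum_{j:\,s_j\ge1/2}p_js_j\ge\frac1{16\cdot772}.\qquad∎$$

### Step 5: Completing the Proof of Theorem 4.1

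By Lemma 5.1(b), the increases $\Delta W$ sum to at most $2T$. Lemmas 5.3 and 5.5 therefore give
$$\mathbb E[\tau\wedge m]\le12352\,(512\Lambda T+2T).$$
Letting $m\to\infty$ shows that $\mathbb E\tau\le12352\cdot514\,\Lambda T$. In particular, $\tau$ is almost surely finite. At termination $A\ge16$, so Fatou's lemma and Lemma 5.3 yield
$$\mathbb E[f(\hat x)-f^*]\le\mathbb E[\Phi_\tau]/16\le\Lambda/16 .$$

It remains to count calls. The search uses $12\ell$ probes, where $\ell$ is independent of the past and $\mathbb E\ell\le1$. A round uses ten further calls: $f(x)$, $\tilde g_J$, the successful test (4), six probes, and $\tilde g_I$. Each failed test raises $\sum_i\omega_i$ by at least one, so the whole run has at most $2T$ failed tests. The expected number of calls is at most $22\,\mathbb E\tau+2T\le C_0\Lambda T$, with $C_0=2\cdot10^8$.

The only property of $\tilde g_i$ that we used is $\|\tilde g_i-g_i\|\le\eta$. The proof therefore covers the version with function values only. ∎

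## 6 Discussion

### 6.1 Necessity of Simultaneous Perturbations

It is natural to ask whether a better sampling rule alone would suffice. Take $x_0=0$. Call a method *block-local* if each call designates one block and satisfies two conditions:

- The query point vanishes outside the designated block and the blocks that have already returned a nonzero gradient.
- A gradient call asks for the gradient of the designated block.

This class allows arbitrary adaptive sampling, momentum, restarts, function values, and line searches within a block. It contains the usual coordinate descent methods.

**Proposition 6.1.** *Let $1\le m\le n/2$ and $R<\infty$. Suppose that $\sigma_i=8m$ for $m$ blocks and $\sigma_i=1$ for the others, so $Q\le8m^2+n$. The method knows these values but not which blocks have them. If the blocks have sufficiently large dimension, every $R$-bounded block-local method with at most $nm/64$ calls fails with probability at least $3/4$ on some such instance.*

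For $m=\lfloor\sqrt n\rfloor$, block-local methods need $\Omega(n^{3/2})$ calls, whereas NA-ACD needs $O(n)$. With known constants, a block-local method also needs only $O(n)$ calls. Ignorance of the constants thus has a polynomial cost within this class, and simultaneous perturbations remove it.

### 6.2 Scope of the Result

We charge one call for an exact function value. This is the natural cost in derivative-free optimization, where a partial derivative is itself a finite difference. For some structured objectives, a value at a densely perturbed point costs as much as a full gradient. Our result does not give a faster running time for those objectives. We have also made no attempt to optimize $C_0$.

The additive term $n$ is absorbed once $\varepsilon$ is small enough that $Q\ge n$. This is our counterpart of the small-gap regime in Kato (2023). We do not determine the exact complexity when $Q<16n$.

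## 7 Related Work

### 7.1 Adaptive Sampling in Optimization

Namkoong et al. (2017) learn sampling probabilities with a bandit algorithm. Stich et al. (2017) adapt them using bounds on the gradient together with known smoothness constants. For finite sums, Zhao et al. (2023) obtain accelerated guarantees that contain the cumulative excess variance of the learned sampler. Theorem 4.1 has no such remainder. A recent preprint (arXiv:2612.46709) studies randomized subspace gradient descent under unknown matrix smoothness, which is a different assumption from (1).

### 7.2 Derivative-Free Optimization

The accelerated random search of Nesterov and Spokoiny (2017) uses $O(nD\sqrt{L/\varepsilon})$ values, where $L$ is the global smoothness constant. One can always take $L_i\le L$, so $Q$ is never larger than this bound and can be smaller by a factor of order $n$. Bibi et al. (2020) bring importance sampling to derivative-free optimization, with known constants and without acceleration. Qiu and Tong (2024) locate large partial derivatives by adaptive finite differences, assuming approximately sparse gradients. We make no sparsity assumption.

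### 7.3 Origins of the Techniques

The combination of an estimated Neyman allocation with martingale weighting is taken from Kato (2023), although our proofs use no result of that paper. Other ingredients also have precedents.

- Lu et al. (2018) use different coordinates for the descent step and the momentum step.
- Carmon et al. (2022) shorten an accelerated step by a convex combination like (7), and Nesterov (2015) uses an additive tolerance in backtracking.
- Our search combines importance resampling (Rubin, 1987) with sampling from linear measurements (Monemizadeh and Woodruff, 2010; Indyk et al., 2011). Its random size resembles the random levels of Rhee and Glynn (2015).
- The randomly rotated chains with flat regions in the Appendix follow Woodworth and Srebro (2016).

The step that removes all logarithmic overhead is the balance between search cost, descent and estimation in Lemmas 5.4 and 5.5.

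## 8 Conclusion

We showed that the non-uniform rate of accelerated coordinate descent does not require the smoothness constants. NA-ACD learns the Neyman allocation during the run and reaches accuracy $\varepsilon$ in $O\big(n+D\sum_i\sqrt{L_i/\varepsilon}\big)$ calls. For high-dimensional blocks and small $\varepsilon$, this matches the lower bound for known constants. No method that explores one block at a time has the same guarantee.

## Appendix: Proofs of the Lower Bounds

Let $d_0$ be the dimension of each block. In both proofs we draw a random instance and bound the probability of success. Averaging then gives a fixed instance with the same bound.

### A.1 Proof of Proposition 2.1

**Instance.** Put $M_i=\lfloor\sigma_i/8\rfloor$ and $M=\sum_iM_i$, so $M\ge Q/8-n\ge Q/16$. Put $\beta=D/\sqrt M$ and $\zeta=\beta/(4M+2)$. Independently for each block $i$, draw a uniformly random orthonormal frame $u_{i,1},\dots,u_{i,M_i}$ in that block. With $w_{i,0}=\beta$ and $w_{i,k}=\langle u_{i,k},x\rangle$, define
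$$f(x)=\sum_i\frac{L_i}8\sum_{k=1}^{M_i}(w_{i,k-1}-w_{i,k}-2\zeta)_+^2 .$$
This function is convex. It satisfies (1) because the difference operator has squared norm at most $4$. It vanishes at $\beta\sum_{i,k}u_{i,k}$, which has norm $D$.

If $M_i\ge1$ and $|w_{i,M_i}|<\zeta$, the positive parts in block $i$ sum to at least $\beta-(2M_i+1)\zeta\ge\beta/2$. By the Cauchy–Schwarz inequality, block $i$ then contributes at least
$$\frac{L_i\beta^2}{32M_i}=\frac{\varepsilon\sigma_i^2}{32MM_i}\ge\frac{2\varepsilon M_i}{M}.\tag{11}$$

**Simulated oracle.** All frame vectors start hidden. After each query, the oracle discloses the inner products of the query with all frame vectors. These determine $f(x)$. A gradient call to block $i$ also reveals the first hidden vector of that block, if there is one. It then returns the gradient of those terms of block $i$ whose vectors are all revealed. We treat the output as a final query. There are fewer than $Q/32\le M/2$ calls, and hence at most $M$ queries.

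Let $\mathcal E$ be the event that $|\langle u,x\rangle|<\zeta$ for every query $x$ and every $u$ that is hidden when $x$ is chosen. On $\mathcal E$, each omitted term vanishes near the query, so the simulated and true runs coincide. The blocks with no hidden vector at the end have total $M_i$ less than $M/2$. By (11), the output therefore has value greater than $\varepsilon$ on $\mathcal E$.

**Probability of $\mathcal E$.** Fix a block. Let $S$ be the span of its revealed vectors and of the parts of past queries in that block, so $\dim S\le2M$. An orthogonal map of the block that fixes $S$ pointwise leaves the disclosed history unchanged. The conditional law of the frame is therefore invariant under such maps.

For a new query, let $e$ be the unit vector along its component in this block orthogonal to $S$, if that component is nonzero. By the invariance, every frame vector $u$ of the block satisfies $\mathbb E\langle u,e\rangle^2\le1/(d_0-2M)$. The vectors $e$ arising in block $i$ are orthonormal. Let $\Pi_i$ be the projection onto their span. Then
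$$\mathbb E\sum_{i,k}\|\Pi_iu_{i,k}\|^2\le\frac{M^2}{d_0-2M}.$$
With probability at least $9/10$, the sum is at most $\delta^2:=10M^2/(d_0-2M)$.

On that event, write the part of any query in block $i$ as $v+v'$. Here $v$ is in the range of $\Pi_i$, and $v'$ is in the span of the vectors revealed before the query. We have $|\langle v,v'\rangle|\le\delta\|v\|\|v'\|$, so $(1-\delta^2)\|v\|^2\le R^2$. A hidden vector $u$ of the block is orthogonal to $v'$, and hence
$$|\langle u,x\rangle|=|\langle u,v\rangle|\le\frac{\delta R}{\sqrt{1-\delta^2}}.$$
This is less than $\zeta$ for large $d_0$, so $\mathbb P(\mathcal E)\ge9/10$. ∎

### A.2 Proof of Proposition 6.1

**Instance.** Draw distinct blocks $\pi_1,\dots,\pi_m$ uniformly at random, and draw an independent uniform unit vector $u_k$ in each block $\pi_k$. Put $L=64m^2\varepsilon/D^2$, $\beta=D/\sqrt m$ and $\zeta=\beta/(4m+2)$. With $w_0=\beta$ and $w_k=\langle u_k,x\rangle$, define
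$$f(x)=\frac L4\sum_{k=1}^m(w_{k-1}-w_k-2\zeta)_+^2 .$$
This convex function satisfies (1) with the stated constants, and it vanishes at a point of norm $D$. As in (11), $|w_m|<\zeta$ implies $f(x)\ge L\beta^2/(16m)=4\varepsilon$.

**Simulated oracle.** The pairs $(\pi_k,u_k)$ start hidden. If a call designates the block of the first hidden pair, the oracle reveals that pair. It then answers with every hidden $w_k$ replaced by the constant zero.

Given the simulated history and the blocks $\pi_k$, each hidden vector is uniform on its sphere. Its inner product with a query, or with the output, has absolute value at least $\zeta$ with probability at most $R^2/(\zeta^2d_0)$. For large $d_0$, with probability at least $7/8$, this never happens.

On that event the simulated answers are correct. Indeed, let $k$ be the first index still hidden when an answer is given. Block $\pi_k$ is not designated and has never returned a nonzero gradient, so $w_k=0$ exactly. All terms after the $k$th vanish near the query.

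**Number of revealed pairs.** Let $N\le nm/64$ be the number of calls. Given the simulated history, the next hidden block is uniform over the unrevealed blocks that have not been designated since the last reveal. If fewer than $n/4$ calls have been made since that reveal, the next call finds this block with probability at most $1/(n-m-n/4)\le4/n$. Every other reveal is preceded by at least $n/4$ unsuccessful calls, so there are at most $4N/n$ of those.

The expected number of reveals is therefore at most $8N/n\le m/8$, and $u_m$ is revealed with probability at most $1/8$. With probability at least $3/4$, the two runs coincide and the output has $|w_m|<\zeta$. Such an output is not an $\varepsilon$-solution. ∎
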